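# From Entry Errors to Bit Errors in Spatial Modulation: Bounds and the Price of Stream Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the entry error rates known for multiple-active spatial modulation carry over to the data bits. The setting is uncoded phase or space shift keying on $L$ out of $M\ge 3L$ antennas, over a right unitarily invariant channel known at the receiver. For each fixed constellation, we show that a mapper exists which loses no rate and turns the entry error rate $P_{\rm E}$ of any symmetric detector into a bit error rate $O(P_{\rm E}M/L)$. For conventional mappers, which put each data symbol on one antenna, we determine the minimum number of bit errors up to constant factors. Missing $r$ active antennas costs them of order $r\log(M/r)$ bits, against $r\log(M/L)$ for the new mapper.

For i.i.d. Rayleigh fading and constellations of at most four points, the new mapper is optimal up to an absolute constant. On this channel, with BPSK or 4-QAM, large arrays and high signal-to-noise ratio (SNR), the best conventional mapper is worse by a factor proportional to the SNR. No replica assumption is used.

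**Index Terms.** Multiple-active spatial modulation, bit error rate, Gray labeling, regularized least-squares, history-independent allocation.

## I. Introduction

In multiple-active spatial modulation (MA-SM), a terminal with $M$ antennas sends $I=\lfloor\log\binom ML\rfloor$ bits by choosing $L$ active antennas. It sends further bits through the symbols on these antennas [2]. Bereyhi, Asaad, Gäde, Müller and Poor [1] analyzed this scheme on right unitarily invariant channels. They computed its rate and, assuming replica symmetry, the error rate of regularized least-squares (RLS) detectors.

That error rate counts wrong *entries of the transmit vector*. This paper asks what can be guaranteed for the *data bits* at the same rate. One misplaced antenna can corrupt many bits in two ways: (i) it changes the label of the antenna pattern, and (ii) it changes which antenna is taken to carry which data stream. We discuss these in turn.

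### A. Labeling the Antenna Patterns

One would like patterns that differ in one antenna to have similar labels. There is little room to arrange this, since more than half of all patterns must be used and their labels must fill $\{0,1\}^I$.

The closest earlier work is the smooth compression of Montanari and Mossel [3]. For a dense set of i.i.d. sources, they approach the entropy with nonlinear sparse-graph codes whose output changes little when one source symbol changes. We borrow their idea of sparse nonlinear checks. Our problem, however, requires an exact bijection with no redundancy, and a bound that holds uniformly from $L=1$ to $L=M/3$.

### B. Routing the Data Streams

A conventional transmitter assigns its $L$ streams to the active antennas by a rule that depends only on the pattern. The same task is known as memoryless worker-task assignment, or history-independent allocation. Berger et al. [4] analyze a random rule that reassigns $O(\log L)$ streams in expectation when one antenna changes. Kuszmaul [5] proved a nearly matching lower bound, and Li, Liang, Yu and Zhou [6] proved the tight bound $\Omega(\log L)$.

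These lower bounds concern single updates and rules that must serve every set, so they do not settle our question. A codebook may discard almost half of the patterns, possibly including all the expensive ones. Moreover, a large array at fixed SNR misses a constant fraction of its active antennas, and the cost of one update gives no lower bound on the net effect of many.

### C. Contributions and Organization

For phase shift keying (PSK) or space shift keying (SSK), and $M\ge3L$, we prove the following.

- There is a full-rate mapper for which a misplaced antenna costs $O(\log(M/L))$ bits on average, and no mapper achieves a smaller order (Theorem 1). It avoids the logarithmic barrier of [5], [6] by replacing the assignment of streams with a sparse invertible binary matrix.
- For conventional mappers, we find the minimum number of bit errors up to constant factors. The minimum is over all codebooks, labelings, routing rules and receivers (Theorem 2).
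- For i.i.d. Rayleigh fading, we find the order of the minimum bit error rate for SSK, BPSK and 4-QAM (Theorem 3). For the latter two, we also find the order of the loss of conventional mappers for large arrays at high SNR (Theorem 4).

We have not optimized the constants, and some are large. The pattern labeling is shown to exist, but we do not give an efficient encoder for it.

Section II states the model and Section III the main bounds. Sections IV and V apply them to RLS detection and to Rayleigh fading. Section VI concludes the paper.

### D. Notation

We write $\log$ and $\ln$ for the binary and natural logarithms, $d_{\rm H}$ for Hamming distance, and $[M]=\{1,\dots,M\}$. Expressions such as $r\log(M/r)$ are zero at $r=0$. The letters $c$ and $C$ denote positive constants that depend at most on the constellation size and may change between occurrences.

## II. Problem Formulation

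As in [1], $K$ users with $M$ antennas each transmit to a receiver with $N$ antennas:
$$\boldsymbol y=\mathbf H\,[\boldsymbol x^{\mathsf T},\boldsymbol x_2^{\mathsf T},\dots,\boldsymbol x_K^{\mathsf T}]^{\mathsf T}+\boldsymbol n .$$
Our $M$ and $L$ are the per-user quantities $M_{\rm u}$ and $L_{\rm u}$ of [1]. We follow the first user, whose signal is $\boldsymbol x$, under these assumptions.

(a) The channel is right unitarily invariant: $\mathbf{HV}$ has the law of $\mathbf H$ for every unitary $\mathbf V$. Only the receiver knows $\mathbf H$.

(b) The noise is $\boldsymbol n\sim\mathcal{CN}(\boldsymbol 0,\sigma^2\mathbf I_N)$, with $\sigma>0$.

(c) The other users send MA-SM signals with any fixed joint law. These signals, $\boldsymbol x$, $\mathbf H$ and $\boldsymbol n$ are independent.

(d) The activity ratio $\eta=L/M$ is at most $1/3$.

(e) The constellation $\mathbb S$ is PSK with power $P$ and $q=2^S$ points. The cases $S=0,1,2$ are SSK, BPSK and 4-QAM.

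### A. Mappers

A *pattern* is an $L$-subset of $[M]$. There are $Z=\binom ML$ patterns. Put $I=\lfloor\log Z\rfloor$, $R=I+LS$ and $w=I/L$. From $\eta^{-L}\le Z\le(e/\eta)^L$ we get
$$w\ge1,\qquad \tfrac12\log(1/\eta)\le w\le2\log(1/\eta).\tag{1}$$
Let $\mathcal X$ be the set of vectors in $(\mathbb S\cup\{0\})^M$ with exactly $L$ nonzero entries.

**Definition 1 (Mapper).** A codebook $\mathcal C$ is a set of $2^I$ patterns. Let $\mathcal X_{\mathcal C}$ be the set of signals whose support lies in $\mathcal C$. A mapper consists of a codebook and a bijection $b:\mathcal X_{\mathcal C}\to\{0,1\}^R$.

Every mapper therefore has exactly the rate $R$ considered in [1].

**Definition 2 (Routed mapper).** A mapper is routed if, for $\boldsymbol x$ with support $A$,
$$b(\boldsymbol x)=\big(g(A),\beta(x_{\pi_A(1)}),\dots,\beta(x_{\pi_A(L)})\big),$$
where $g:\mathcal C\to\{0,1\}^I$, $\beta:\mathbb S\to\{0,1\}^S$ and $\pi_A:[L]\to A$ are bijections.

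This is the transmitter of [1], with the codebook, labels and stream order left free. We count rerouted streams by
$$\Delta(A,A')=|\{j:\pi_A(j)\ne\pi_{A'}(j)\}|.$$

**Example 1.** Put stream $j$ on the $j$-th active antenna. If $A$ and $A'$ omit the $i$-th and $i'$-th elements of an $(L+1)$-set, then $\Delta(A,A')=|i-i'|$. One randomly misplaced antenna thus reroutes $(L+2)/3$ streams on average.

### B. Performance Measures

A *receiver* is any rule that estimates the $R$ uniformly distributed data bits from $(\boldsymbol y,\mathbf H)$.

**Definition 3 (Minimum bit errors).** $\mathcal B_{\rm opt}$ is the minimum expected number of wrong bits over all mappers and receivers. $\mathcal B_{\rm rt}$ is the same minimum over routed mappers and all receivers.

For signals $\boldsymbol x,\boldsymbol x'\in\mathcal X$ with supports $A,A'$, let
$$r=|A\setminus A'|,\qquad s=|\{a\in A\cap A':x_a\ne x'_a\}|.$$
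These count missed antennas and wrong symbols, and $d_{\rm H}(\boldsymbol x,\boldsymbol x')=2r+s$. We call $r$ the *distance* of the two patterns. It is a metric.

In the *reference experiment*, $\boldsymbol x$ is uniform on all of $\mathcal X$. A *detector* is a possibly randomized estimate $\hat{\boldsymbol x}\in\mathcal X$ computed from $(\boldsymbol y,\mathbf H)$.

**Definition 4 (Minimum distortions).** With $r$ and $s$ evaluated at $(\boldsymbol x,\hat{\boldsymbol x})$ in the reference experiment, and infima over detectors,
$$D_1=\inf\mathbb E\,r,\qquad D_2=\inf\mathbb E\Big\{r\log\frac ML+s\Big\},\qquad D_3=\inf\mathbb E\Big\{r\log\frac Mr+s\Big\}.$$
These quantities do not involve the user's codebook or labeling.

### C. Symmetry and Posterior Samples

Let $G$ be the group generated by antenna permutations and by rotations of single entries through $2\pi/q$. It acts transitively on $\mathcal X$. By (a), for each $\Gamma\in G$ the reference experiment is invariant under
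$$(\boldsymbol x,\boldsymbol y,\mathbf H)\mapsto\big(\Gamma\boldsymbol x,\ \boldsymbol y,\ \mathbf H\,\mathrm{diag}(\Gamma^{-1},\mathbf I)\big).$$

Call an estimate *symmetric* if its joint law with $\boldsymbol x$ is $G$-invariant. Any detector can be made symmetric without changing the law of $(r,s)$: transform the observation by a uniform $\Gamma$, detect, and apply $\Gamma^{-1}$.

A *posterior sample* is a conditionally independent copy $\boldsymbol x'$ of $\boldsymbol x$ given $(\boldsymbol y,\mathbf H)$ in the reference experiment. It is itself a detector. The pair $(\boldsymbol x,\boldsymbol x')$ is exchangeable and $G$-invariant. In particular, given $(r,s)$, its supports form a uniform pair at distance $r$.

Let $\mathcal E=\{A\in\mathcal C,\ A'\in\mathcal C\}$. For a uniform pair at any fixed distance $r$,
$$\Pr(\mathcal E)\ge1/6.\tag{2}$$
To see this, form three patterns from a random common set of $L-r$ antennas and three random disjoint sets of $r$ further antennas. This is possible because $M\ge 3L$. If $t$ of the three patterns lie in $\mathcal C$, then $3\Pr(\mathcal E)=\mathbb E\binom t2\ge\mathbb Et-1\ge1/2$.

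## III. Finite-Size Characterization

The results of this section hold at every system size and SNR.

### A. General mappers

**Theorem 1.** *Under (a)–(e), there is a mapper, depending only on $(M,L,S)$, whose labeling has an extension $\Phi:\mathcal X\to\{0,1\}^R$ with the following property. For every symmetric detector, the expected number of bit errors of the receiver $\Phi(\hat{\boldsymbol x})$ is at most*
$$C\,\mathbb E\{r\log(M/L)+s\}.\tag{3}$$
*Moreover,*
$$c\,D_1\log(M/L)\le\mathcal B_{\rm opt}\le C\,D_2 .$$

The proof uses three lemmas, proved in Appendices A–C.

**Lemma 1 (Pattern labeling).** *There is a map $g$ from all patterns to $\{0,1\}^I$ that is bijective on some codebook, and for which $d_{\rm H}(g(A),g(A'))$ averages at most $Cw$ over pairs at distance one.*

**Lemma 2 (Symbol precoding).** *There are matrices $\mathbf T_A\in\mathbb F_2^{L\times M}$, one for each pattern, with these properties:*

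1. *The columns outside $A$ vanish, and those in $A$ form an invertible matrix.*
2. *The weight of column $a$ averages at most $78$ over $A$ and $a\in A$.*
3. *The number of rows in which $\mathbf T_A$ and $\mathbf T_{A'}$ differ averages at most $78$ over pairs at distance one.*

**Lemma 3 (Converse for labels).** *Let $(\boldsymbol x,\boldsymbol x')$ be an exchangeable, $G$-invariant pair in $\mathcal X$ with fixed pattern distance $r\ge1$. Every mapper satisfies*
$$\mathbb E\{d_{\rm H}(b(\boldsymbol x),b(\boldsymbol x'))\mathbf 1_{\mathcal E}\}\ge c\,rw.$$

*Proof of Theorem 1.* Fix a symbol labeling $\beta$. Let $\boldsymbol z_i\in\mathbb F_2^M$ contain the $i$-th bit of $\beta(x_a)$ at each active antenna $a$, and zero elsewhere. Define
$$\Phi(\boldsymbol x)=\big(g(A),\mathbf T_A\boldsymbol z_1,\dots,\mathbf T_A\boldsymbol z_S\big).$$
This is a bijection on $\mathcal X_{\mathcal C}$.

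The pairs with $(r,s)=(1,0)$ form one $G$-orbit. A row common to $\mathbf T_A$ and $\mathbf T_{A'}$ is supported in $A\cap A'$, so it gives the same bits for both signals. The mean label distance on this orbit is therefore at most $Cw+78S$.

The pairs with $(r,s)=(0,1)$ form $q-1$ orbits of equal size. Their overall mean label distance is at most $78S$, so the mean on each orbit is at most $78S(q-1)$.

Any two signals are joined by $r$ steps of the first kind and $s$ steps of the second. Apply a uniform $\Gamma\in G$ to this path. The triangle inequality gives, for every symmetric detector,
$$\mathbb E\,d_{\rm H}(\Phi(\boldsymbol x),\Phi(\hat{\boldsymbol x}))\le C\,\mathbb E\{rw+s\}.$$
Actual transmission is the reference experiment conditioned on $A\in\mathcal C$. This event has probability above $1/2$, so conditioning at most doubles the bound. This proves (3), and symmetrization gives $\mathcal B_{\rm opt}\le CD_2$.

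For the converse, take any mapper and any receiver $\hat b$, with $\mathcal B$ expected bit errors. Let $\boldsymbol x'$ be a posterior sample. On $\mathcal E$,
$$d_{\rm H}(b(\boldsymbol x),b(\boldsymbol x'))\le d_{\rm H}(b(\boldsymbol x),\hat b)+d_{\rm H}(b(\boldsymbol x'),\hat b).$$
The pairs $(\boldsymbol x,\hat b)$ and $(\boldsymbol x',\hat b)$ have the same law. Hence
$$2\mathcal B\ge\mathbb E\{d_{\rm H}(b(\boldsymbol x),b(\boldsymbol x'))\mathbf 1_{\mathcal E}\}.\tag{4}$$
Conditioning on $r$ and applying Lemma 3 and (1) gives
$$\mathcal B\ge c\log(M/L)\,\mathbb E\,r\ge c\log(M/L)\,D_1.\tag{5}$$
∎

For SSK we have $s=0$, so the two bounds match. Section V shows that they also match for BPSK and 4-QAM in Rayleigh fading.

### B. Routed mappers

**Theorem 2.** *Under (a)–(e), with $S\ge1$,*
$$c\,D_3\le\mathcal B_{\rm rt}\le C\,D_3 .$$

The main step is the following bound, proved in Appendix D.

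**Lemma 4 (Converse for routing).** *For every codebook, every routing rule and every $1\le r\le L$, a uniform pair of patterns at distance $r$ satisfies*
$$\mathbb E\{\Delta(A,A')\mathbf 1_{\mathcal E}\}\ge\frac r{600}\log\frac{2L}r .$$

*Proof of Theorem 2.* Let $\boldsymbol x'$ be a posterior sample. Condition on $A,A'\in\mathcal C$ and on the phase differences at the common antennas. The conditional law is invariant under rotations of single entries. Thus $x_a$ and $x'_{a'}$ are independent uniform symbols whenever $a\in A$, $a'\in A'$ and $a\ne a'$.

A rerouted stream therefore carries different symbols in the two signals with probability at least $1/2$. Each of the $s$ antennas with a wrong symbol carries a stream that is either rerouted or certainly different. So the conditional mean label distance is at least $\max\{\Delta,s\}/2$.

Now (4), Lemma 4 and (2) give $\mathcal B_{\rm rt}\ge c\,\mathbb E\{r\log(2L/r)\}$ and $\mathcal B_{\rm rt}\ge c\,\mathbb Es$. Together with (5), this yields, for the posterior sample,
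$$\mathcal B_{\rm rt}\ge c\,\mathbb E\{r\log(M/r)+s\}\ge cD_3.\tag{6}$$

For the upper bound, use Lemma 1 and the random-permutation rule of [4]. Each stream has an independent random ranking of the antennas, and the streams in turn take their favorite unassigned active antenna.

Run this rule on two patterns at distance $r$. If a stream chooses differently in the two runs, the higher-ranked choice was available in only one run. The distance between the sets of unassigned antennas therefore never increases. When $k$ antennas remain, the choices differ with probability at most $\min\{1,2r/k\}$. Summing over $k$ gives
$$\mathbb E\,\Delta\le r+2r\ln(L/r).$$

Applied to a detector output with support $\hat A$, this mapper makes at most $d_{\rm H}(g(A),g(\hat A))+S(\Delta+s)$ bit errors. For a symmetric detector, the path argument above bounds the mean of the first term by $Cw\,\mathbb Er$. Some choice of rankings therefore gives at most $C\,\mathbb E\{r\log(M/r)+s\}$ expected errors. Conditioning on $A\in\mathcal C$ at most doubles this. ∎

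## IV. Application I: Bit Error Rate of RLS Detectors

Consider an RLS detector of [1] whose regularizer and decision rule treat all entries separately and identically. Suppose that its relaxed alphabet, regularizer and decision rule respect rotation through $2\pi/q$, and that ties are broken symmetrically. Its output $\tilde{\boldsymbol x}\in(\mathbb S\cup\{0\})^M$ is then a symmetric estimate. This covers the box-LASSO detector for SSK and the mismatched maximum-a-posteriori detector of [1].

Since $G$ is transitive, the entry error rate $P_{\rm E}=\mathbb E\,d_{\rm H}(\boldsymbol x,\tilde{\boldsymbol x})/M$ of a symmetric estimate is the same for every codebook of the user.

**Corollary 1.** *Under (a)–(e), the mapper of Theorem 1 turns every symmetric estimate with entry error rate $P_{\rm E}$ into a receiver with bit error rate at most $CP_{\rm E}/\eta$.*

*Proof.* Let $\hat{\boldsymbol x}$ be a uniformly chosen point of $\mathcal X$ nearest to $\tilde{\boldsymbol x}$ in Hamming distance. This detector is symmetric, and $2r+s\le2d_{\rm H}(\boldsymbol x,\tilde{\boldsymbol x})$. Apply (3) and divide by $R\ge\frac12L\log(1/\eta)$. ∎

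The same mapper serves all SNRs and all regularization parameters.

## V. Application II: The Price of Routing in Rayleigh Fading

In this section, the entries of $\mathbf H$ are i.i.d. $\mathcal{CN}(0,1/(KM))$ and $S\le2$. This is the setting of the numerical examples in [1].

### A. The Minimum Bit Error Rate

Let $P_{\rm E}^\star$ be the minimum entry error rate in the reference experiment, over all estimates in $(\mathbb S\cup\{0\})^M$.

**Theorem 3.** *For i.i.d. Rayleigh fading, $\eta\le1/3$ and $S\le2$, there are absolute constants $c,C$ such that, at every system size and SNR,*
$$c\,\frac{P_{\rm E}^\star}\eta\le\frac{\mathcal B_{\rm opt}}R\le C\,\frac{P_{\rm E}^\star}\eta .$$
*The mapper of Theorem 1 attains the upper bound.*

*Proof.* We show that wrong symbols are at most a constant times as frequent as missed antennas.

Fix two antennas $a\ne a'$. Each value $\boldsymbol u$ of $(x_a,x_{a'})$ with exactly one nonzero entry has probability
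$$\mu=\frac{L(M-L)}{qM(M-1)}.$$
The conditional law of the remaining entries is the same for all such $\boldsymbol u$. Given $\mathbf H$ and $\boldsymbol u$, the output therefore has density
$$\phi_{\boldsymbol u}(\boldsymbol y)=\phi(\boldsymbol y-u_1\boldsymbol h_a-u_2\boldsymbol h_{a'}),$$
where $\phi$ is independent of the channel columns $\boldsymbol h_a,\boldsymbol h_{a'}$.

Consider the overlap $\mathbb E\int\min\{\phi_{\boldsymbol u},\phi_{\boldsymbol u'}\}$. Let $F_t$ be the Fourier transform on $\mathbb R^{2N}$ of the indicator of $\{\phi>t\}$. By the layer-cake formula and Plancherel's theorem, the overlap equals
$$\mathbb E\int_0^\infty\!\!\int|F_t(\boldsymbol\zeta)|^2\exp\Big(-\frac{\pi^2\|\boldsymbol u-\boldsymbol u'\|^2\|\boldsymbol\zeta\|^2}{KM}\Big)\,d\boldsymbol\zeta\,dt.$$
It is thus a nonincreasing function of $\|\boldsymbol u-\boldsymbol u'\|$. Let $\omega$ be its value at $\sqrt{2P}$.

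Any detector gives a test between $(\alpha,0)$ and $(0,\alpha)$, for $\alpha\in\mathbb S$, according to whether $\hat x_a\ne0$. The two error probabilities sum to at least $\omega$. Multiply by $\mu$ and sum over $\alpha$ and all ordered pairs $(a,a')$. This gives $\mathbb E\{r(M-L)+rL\}\ge L(M-L)\omega$, so
$$D_1\ge\tfrac23L\omega.\tag{7}$$

Now take a posterior sample. The total output density is at least $\mu\max\{\phi_{\boldsymbol u},\phi_{\boldsymbol u'}\}$. Hence the probability that $\boldsymbol x$ and $\boldsymbol x'$ take the values $\boldsymbol u$ and $\boldsymbol u'$ on the two antennas is at most $\mu$ times their overlap.

For $q\le4$, distinct symbols are at least $\sqrt{2P}$ apart. Sum over $\boldsymbol u=(\alpha,0)$ and $\boldsymbol u'=(\alpha',0)$ with $\alpha\ne\alpha'$, and over $(a,a')$, to obtain
$$\mathbb E\{s(M-L-r)\}\le(q-1)L(M-L)\omega .$$
Since $M-L-r\ge(M-L)/2$, we get $\mathbb Es\le6L\omega$. By (7) and the triangle inequality for $r$, the posterior sample satisfies
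$$D_1\le\mathbb Er\le2D_1,\qquad\mathbb Es\le9D_1.\tag{8}$$

It follows that $D_2\le CD_1\log(M/L)$ and $MP_{\rm E}^\star\le13D_1$. The projection used in Corollary 1 gives $D_1\le MP_{\rm E}^\star$. The claim now follows from Theorem 1, (1) and $I\le R\le3I$. ∎

### B. The Loss of Routed Mappers

Let $\gamma=P/\sigma^2$ be the SNR on a linear scale, and let $\xi=KM/N$ be the effective load of [1].

**Theorem 4.** *Consider i.i.d. Rayleigh fading with BPSK or 4-QAM. Fix $K$, $\eta\le1/3$, $\xi>0$ and $\gamma\ge\gamma_0(K,\eta,\xi)$. For all sufficiently large $M$,*
$$c\,\frac{\gamma}{\xi\log(1/\eta)}\le\frac{\mathcal B_{\rm rt}}{\mathcal B_{\rm opt}}\le C\,\frac{\gamma}{\xi\log(1/\eta)},$$
*where $c$ and $C$ are absolute constants.*

*Proof.* Let $r$ and $s$ refer to the posterior sample. By Theorem 1 and (8), $\mathcal B_{\rm opt}$ is within constant factors of $\log(1/\eta)\,\mathbb Er$.

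Revealing all other transmitted entries can only decrease the overlap $\omega$. The resulting overlap tends to $2Q(\sqrt{\gamma/\xi})$, where $Q$ is the standard Gaussian tail function. By (7), for large $M$,
$$\mathbb Er\ge L\,Q(\sqrt{\gamma/\xi}).\tag{9}$$
Theorem 2, Jensen's inequality, (8) and (9) then give, for large $\gamma$,
$$\mathcal B_{\rm rt}\le C\,\mathbb Er\,\Big(\log\frac M{\mathbb Er}+9\Big)\le C\,\frac\gamma\xi\,\mathbb Er .$$

For the lower bound, extend the posterior sample to the signals of all users. Let two full transmit vectors $\boldsymbol v,\boldsymbol v'$ have prior probabilities $p,p'$ and Hamming distance $k$. By the Bhattacharyya bound, the probability that they are the transmitted vector and the sample is at most
$$\sqrt{pp'}\;\mathbb E\,e^{-\|\mathbf H(\boldsymbol v-\boldsymbol v')\|^2/(4\sigma^2)}\le\frac{p+p'}2\Big(1+\frac{k\gamma}{4KM}\Big)^{-N}.$$
Put $\theta=k/(KM)$. Each vector has at most $(4e/\theta)^k$ others at Hamming distance $k$. So this distance occurs with probability at most $e^{KM\Lambda(\theta)}$, where
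$$\Lambda(\theta)=\theta\ln(4e/\theta)-\xi^{-1}\ln(1+\theta\gamma/4).$$

Let $\theta_0=e^{-\gamma/(10\xi)}$. For large $\gamma$, the function $\Lambda$ is negative on $[\theta_0,1]$:

- For $\theta\le4/\gamma$, use $\ln(1+\theta\gamma/4)\ge\theta\gamma/8$.
- For $4/\gamma\le\theta\le\gamma^{-1/2}$, the first term tends uniformly to zero, while the subtracted term is at least $\xi^{-1}\ln2$.
- For $\theta\ge\gamma^{-1/2}$, the first term is bounded and the subtracted term tends to infinity.

By compactness, $\Pr(r>\theta_0KM)\to0$ as $M\to\infty$. By (9), the event $r\le\theta_0KM$ eventually carries at least half of $\mathbb Er$. On this event, $r\log(M/r)\ge r\gamma/(10\xi)$ for large $\gamma$. Thus (6) gives $\mathcal B_{\rm rt}\ge c(\gamma/\xi)\,\mathbb Er$. ∎

## VI. Conclusions

For a fixed PSK or SSK constellation and $\eta\le1/3$, the entry error rates of the symmetric detectors in [1] convert into bit error rates at a factor $O(1/\eta)$, with no loss of rate. In Rayleigh fading with at most four constellation points, no mapper or receiver beats the order $P_{\rm E}^\star/\eta$. With BPSK or 4-QAM, the conventional transmitter misses this order for large arrays by a factor linear in the SNR, whatever codebook and receiver it uses. The sharp constants and an efficient encoder for the pattern labeling remain open.

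## Appendix A: Proof of Lemma 1

We construct a random map that changes little between neighboring patterns. A collision count, as in the leftover hash lemma [8], shows that its slightly perturbed output is nearly uniform. A matching then turns it into a bijection.

Let $p_m(t)$ be the largest point probability of a sum of $t$ independent uniform unit vectors in $\mathbb F_2^m$. It is nonincreasing in $t$. For an even number of terms, the maximum is attained at zero, by Cauchy–Schwarz. A zero sum requires the terms to pair up, so
$$p_m(2t)\le(2t-1)!!\,m^{-t}\le(t/m)^t.\tag{10}$$
Write $n_d=\binom Ld\binom{M-L}d$ for the number of patterns at distance $d$ from a given one.

**A fair bit that rarely changes.** Following von Neumann [7], draw independent uniform ordered pairs of antennas. At the first pair with exactly one member in $A$, let $\chi(A)$ record which member it is.

Let $A,A'$ have distance $d$. Then $(L-d)(M-L-d)$ unordered pairs decide both bits equally, and $d^2$ pairs decide them oppositely. If a pair decides only one bit, the other bit is an independent fair coin. The number of pairs that decide at least one bit is
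$$U_d=2L(M-L)-(L-d)(M-L-d)-d^2\ge L(M-L).$$
Therefore
$$\lambda_d:=\mathbb E(-1)^{\chi(A)+\chi(A')}=\frac{L(M-L)-Md}{U_d},\qquad|\lambda_d|\le|\rho_d|,\quad\rho_d:=1-\frac d{L(1-\eta)}.$$
We have $-1/2\le\rho_d\le1$. At $d=1$, the bits differ with probability $(M-1)/U_1\le2/L$.

**The random map.** Put $\delta=2^{-22}$ and $\kappa=\lceil5w\rceil\le6w$. Fix an integer $k$ with $(1-\delta)^{k-6}\le1/32$. Define
$$f(A)=f_1(A)+\sum_{a\in A}\boldsymbol v_a\in\mathbb F_2^I.$$
Each coordinate of $f_1$ is a sum of $k$ copies of $\chi$, and each $\boldsymbol v_a$ is a sum of $\kappa$ uniform unit vectors. All these choices are independent. At distance one, the expected change in $f$ is at most $(2k+12)w$ bits.

Given $f$, let $\nu$ be the law of $f(A)+\boldsymbol z$, where $A$ is uniform and $\boldsymbol z$ is an independent sum of two uniform unit vectors. Let $P_d$ be the probability that $f(A)+\boldsymbol z=f(A')+\boldsymbol z'$ for patterns at distance $d$, over $f$ and independent $\boldsymbol z,\boldsymbol z'$. Then
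$$\mathbb E\Big\{2^I\sum_{\boldsymbol v}\nu(\boldsymbol v)^2\Big\}=\frac{2^I}Z\sum_dn_dP_d.\tag{11}$$

**Near pairs.** By (10), $P_0\le4/I^2$. For $1\le d\le\delta L$, put $\theta=d/L$. By (1) and (10),
$$n_d\le(4e^2\theta^{-2})^{wd},\qquad P_d\le p_I(2d\kappa)\le(6\theta)^{5wd}.$$
The choice of $\delta$ gives $n_dP_d\le(\theta/4)^{2wd}$. Also $\theta^d\le1/L$, since $d\ln(L/d)$ increases for $d\le L/e$. These terms therefore sum to at most
$$L^{-2}\sum_{d\ge1}16^{-wd}\le I^{-2}.$$

**Far pairs.** Let $d>\delta L$, so that $|\rho_d|\le1-\delta$. The coordinates of $f_1(A)+f_1(A')$ are independent with bias $\lambda_d^k$. With $Y=I\rho_d^2$,
$$2^IP_d\le(1+|\rho_d|^k)^I\le e^{I\rho_d^6/32}\le1+\frac{Y^3e^{Y/32}}{32I^2}.$$

Give $d$ the law $n_d/Z$. Then $\eta+(1-\eta)\rho_d$ is the mean of $L$ draws without replacement from a binary population with mean $\eta$. Hoeffding [9, Theorems 1 and 4] bounds the probabilities of upward and downward deviations by $t$ by $e^{-Lt^2g_+}$ and $e^{-Lt^2g_-}$, where
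$$g_+=\frac{\ln((1-\eta)/\eta)}{1-2\eta}\ge2,\qquad g_-=\frac1{2\eta(1-\eta)}.$$
Both coefficients are at least $\frac12\ln(e/\eta)$. Since $2^I\le(e/\eta)^L$, it follows that $\Pr(Y\ge y)\le2\cdot2^{-y/8}$. Hence $\mathbb E\{Y^3e^{Y/32}\}\le C$.

Altogether, (11) is at most $1+C/I^2$. By Cauchy–Schwarz, the total variation distance $\varepsilon$ of $\nu$ from uniform satisfies $\mathbb E\varepsilon\le C/I$.

**Making a bijection.** Join each pattern $A$ to the labels within Hamming distance two of $f(A)$. Give the edge $(A,\boldsymbol v)$ the weight
$$\frac{\Pr(\boldsymbol z=\boldsymbol v+f(A))}{\max\{1,Z\nu(\boldsymbol v)\}}.$$
The weights at each pattern sum to at most one, and those at a label $\boldsymbol v$ sum to $\min\{1,Z\nu(\boldsymbol v)\}$. Since $Z\ge2^I$, this is a fractional matching of size at least $(1-\varepsilon)2^I$. The graph is bipartite, so it has an integral matching at least as large.

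Assign the remaining labels to distinct unmatched patterns. The labeled patterns form the codebook. Let $g$ be the assigned label on the codebook, and let $g=f$ elsewhere. Then $d_{\rm H}(g(A),f(A))$ averages at most $2+\varepsilon I$.

The expected average change of $g$ at distance one is thus at most $(2k+12)w+4+2I\,\mathbb E\varepsilon\le Cw$. Some realization attains this bound. ∎

## Appendix B: Proof of Lemma 2

Both the rows and the columns choose a few entries, as in Walkup's random bipartite graphs [10]. The rows choose by min-wise hashing [11].

Give each of the $L$ rows $17$ independent random rankings of $[M]$. For each ranking, add a one in that row at the highest-ranked antenna of $A$. Independently, give each antenna a sum of four uniform unit vectors of $\mathbb F_2^L$, and add it to that antenna's column whenever the antenna lies in $A$. Call the result $\mathbf T_A^0$.

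For a vector $\boldsymbol z$ of weight $d\ge1$ supported in $A$, put $\rho=1-2d/L$. Conditioning on either part of the construction gives
$$\Pr(\mathbf T_A^0\boldsymbol z=\boldsymbol0)\le\min\{p_L(4d),\ 2^{-L}(1+|\rho|^{17})^L\}.$$
We sum this bound over $\boldsymbol z$ in three ranges.

- For $d\le L/22$, (10) gives $\binom Ldp_L(4d)\le(4ed/L)^d\le2^{-d}$. These terms sum to at most $1$.
- For $d\ge21L/22$, use $p_L(4d)\le p_L(4(L-d))$ and the same estimate. These terms sum to at most $2$.
- Otherwise $|\rho|^{15}\le(10/11)^{15}<1/4$. These terms sum to at most $\mathbb Ee^{L\rho^2/4}\le\sqrt2$, where $\rho$ is now the mean of $L$ independent fair signs.

The square matrix formed by the columns in $A$ thus has fewer than five nonzero kernel vectors in expectation. Its expected corank is also below five.

Choose a largest nonsingular submatrix, and add ones along a matching of the remaining rows to the remaining columns of $A$. The Schur complement changes from zero to a permutation matrix. The resulting $\mathbf T_A$ is therefore invertible on $A$, and the number of added ones equals the corank.

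The expected average column weight is at most $17+4+5=26$. At distance one, each ranking selects different antennas with probability $2/(L+1)$. So the expected number of differing rows is at most $34+8+10=52$. For some realization, the sum of the two averages is at most $78$. ∎

## Appendix C: Proof of Lemma 3

Both converses use the following standard pruning argument.

**Lemma 5.** *Let $(u,v)$ be an exchangeable pair with uniform marginals on a finite set $V$. Suppose that a symmetric set of pairs, called cheap, has probability at least $1/12$. Then there is a nonempty $V_1\subseteq V$ such that, for every $u\in V_1$,*
$$\Pr\{v\in V_1\text{ and }(u,v)\text{ is cheap}\mid u\}\ge1/24.$$

*Proof.* Repeatedly delete a point that violates this inequality within the remaining set. Each deletion removes cheap pairs of total probability less than $1/(12|V|)$. Hence not all points can be deleted. ∎

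Let $\psi$ be the expectation in Lemma 3, and put $\tau=12\psi$. Call a pair cheap if both signals lie in $\mathcal X_{\mathcal C}$ and their labels differ in at most $\tau$ bits. By (2) and Markov's inequality, Lemma 5 applies. Since cheap pairs of distinct signals exist, $\tau\ge1$.

Start at a point of $V_1$ and run the Markov chain whose kernel is the law of $\boldsymbol x'$ given $\boldsymbol x$. Use $\ell=1+\lfloor\delta L/r\rfloor$ steps, where now $\delta=1/192$. By $G$-invariance, each pattern $A_j$ is uniform at distance $r$ from $A_{j-1}$, given the past.

Step $j$ increases the distance from $A_0$ by $r-Y_j$, where $Y_j$ counts removed antennas outside $A_0$ and inserted antennas inside $A_0$. Before each step, that distance is at most $\delta L$. So $Y_j$ has conditional mean at most $2\delta r$, and it exceeds $r/2$ with probability at most $1/48$.

Consequently, with probability at least $48^{-\ell}$, all steps are cheap and the final distance $d$ lies in $[\ell r/2,\ell r]$. In particular, $d>\delta L/2$.

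By symmetry, the chain ends at any given pattern at distance $d$ with probability at most $1/n_d$. With $u=(M-L)/L\ge2$,
$$n_d\ge u^d(L/d)^{2d}.$$
If $\ell\ge2$, then $d\le2\delta L$, so $(L/d)^{2d}\ge96^\ell$. If $\ell=1$, this factor is at least one. Also $2^I\le(e(u+1))^L\le u^{4L}$. In either case, the number of patterns reached by cheap walks is at least
$$u^{\delta L/2}/48\ge2^{\delta I/8}/48.$$

The corresponding signals have distinct labels within distance $\ell\tau$ of the initial label. For $\theta\le1/2$, a Hamming ball of radius $\theta R$ has at most $2^{RH_2(\theta)}$ points, where $H_2$ is the binary entropy function. Since $I\ge R/(1+S)$, this forces $\ell\tau\ge cR$ once $R$ exceeds a constant depending on $S$. For smaller $R$, the same bound follows from $\tau\ge1$.

Finally, $\ell\le2L/r$ gives $\psi\ge crR/L\ge crw$. ∎

## Appendix D: Proof of Lemma 4

As in [6], we add up costs over a hierarchy of time intervals. Here we need an exponential tail bound, because the fraction of walks that stay in the codebook may be exponentially small.

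Extend the routing rule arbitrarily to all patterns. Let $\psi$ be the expectation in the lemma, and put $\tau=12\psi$ and $u=\log(L/r)$. Call a pair at distance $r$ cheap if both patterns lie in $\mathcal C$ and $\Delta\le\tau$. As before, cheap pairs have probability at least $1/12$.

Since $\Delta\ge r$, we have $\tau\ge r$. This proves the lemma for $u\le45$, so assume $u>45$.

**Many walks are cheap.** Put $k=\lfloor L/r\rfloor$. Choose at random $2k$ disjoint blocks of $r$ antennas, and a further $L-kr$ antennas that are always active. Consider the patterns in which exactly $k$ blocks are active. Exchanging one random block in a random such pattern gives a uniform pair at distance $r$. We may therefore fix the blocks so that at least $1/12$ of the exchanges are cheap.

By Lemma 5, there is a nonempty set $V_1$ of block patterns in which every member has at least $k^2/24$ cheap exchanges leading into $V_1$. Fix $A_0\in V_1$, and let $\ell=2^h$ be the largest power of two not exceeding $k/96$. Then $h\ge u-9$.

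A *geodesic* is a sequence of $\ell$ exchanges from $A_0$ that touches $2\ell$ different blocks. At any step, at most $2\ell k\le k^2/48$ exchanges touch a block used before. Hence at least $(k^2/48)^\ell$ of the at most $k^{2\ell}$ geodesics use only cheap exchanges. For a uniform geodesic $A_0,\dots,A_\ell$, the total cost $T=\sum_j\Delta(A_{j-1},A_j)$ thus satisfies
$$\Pr(T\le\ell\tau)\ge48^{-\ell}.\tag{12}$$

**Every time scale forces a detour.** For a dyadic time interval $[i,j]$ of length $2n\ge2$ with midpoint $m$, define
$$X=\Delta(A_i,A_m)+\Delta(A_m,A_j)-\Delta(A_i,A_j).$$
Each stream contributes a nonnegative amount to $X$. By telescoping, $T$ is at least the sum of $X$ over all such intervals.

Reveal $A_\ell$ first, and then the midpoints from coarse to fine. Given everything revealed earlier, $A_m$ arises from $A_i$ by removing a uniform half of the $2n$ outgoing blocks and inserting an independent uniform half of the $2n$ incoming blocks.

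For each stream, draw an arc from its antenna under $\pi_{A_i}$ to its antenna under $\pi_{A_j}$. The arcs form cycles, possibly loops, and $2nr$ disjoint paths. Each path leads from an outgoing antenna to an incoming antenna.

Suppose that neither end of a path with $t$ arcs lies in $A_m$. Then at most $t-1$ antennas of the path are active in $A_m$. One of its $t$ streams must therefore be routed off the path at time $m$. That stream uses three different antennas at times $i,m,j$, and so contributes one to $X$.

Condition also on the removed blocks. For each incoming block $v$, let $\alpha_v\in[0,1]$ be the fraction of its antennas whose paths start in a removed block. Then $\sum_v\alpha_v=n$. The previous paragraph shows that
$$X/r\ge\sum_{v\in J}\alpha_v,$$
where $J$ is the uniform $n$-subset of incoming blocks not yet inserted. Maclaurin's inequality and the bound $2^{-\alpha}\le1-\alpha/2$ on $[0,1]$ give, conditionally,
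$$\mathbb E\,2^{-X/r}\le\Big(\frac1{2n}\sum_v2^{-\alpha_v}\Big)^n\le(3/4)^n.$$

The values of $n$ sum to $\ell/2$ on each of the $h$ levels. Successive conditioning therefore yields
$$\mathbb E\,2^{-T/r}\le(3/4)^{h\ell/2}.\tag{13}$$

**Comparison.** By (12) and (13), $48^{-\ell}2^{-\ell\tau/r}\le(3/4)^{h\ell/2}$. Thus, for $u>45$,
$$\frac\tau r\ge\frac h2\log\frac43-\log48\ge\frac{u-9}5-6\ge\frac{u+1}{46}.$$
Hence $\psi\ge r\log(2L/r)/552$. ∎
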